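# A short proof of strong convergence for λ-strict pseudo-contractions in 2-uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the strong convergence theorem of Wen, Peng and Hu for a countable family of λ-strict pseudo-contractions with a common fixed point in a real 2-uniformly smooth Banach space. The limit is obtained by minimizing one convex function built from weighted averages over the iterates. The proof needs no implicit net, asymptotic regularity, demiclosedness principle or subsequence argument. It also dispenses with the weak continuity of the duality mapping and the bounded variation of the parameters. The limit is characterized by a variational inequality, and in a Hilbert space it is the common fixed point of minimum norm. A two-dimensional example shows that the minimum-norm description in the original statement is false in general.

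**Keywords** Strong convergence · λ-Strict pseudo-contraction · Common fixed point · Asymptotic center · 2-Uniformly smooth Banach space

**Mathematics Subject Classification** 47H09 · 47H10 · 47J25

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$. Its normalized duality mapping is
$$J(x)=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\},\quad x\in E.$$
The space is *2-uniformly smooth* if its modulus of smoothness
$$\rho_E(t)=\sup\left\{\tfrac12(\|x+y\|+\|x-y\|)-1:\|x\|\le1,\ \|y\|\le t\right\}$$
is at most a constant multiple of $t^2$. Such a space is reflexive, and $J$ is single-valued and norm-to-norm continuous (see [1]). By Xu [2], there is a constant $C_2>0$ such that
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x)\rangle+C_2\|y\|^2,\quad\forall x,y\in E.\tag{1.1}$$
From now on $E$ is 2-uniformly smooth, and $C_2$ denotes a constant for which (1.1) holds.

Let $C\subset E$ be nonempty, closed and convex. A *nonexpansive retraction* onto $C$ is a 1-Lipschitz mapping $P_C:E\to C$ that fixes every point of $C$. It is *sunny* if $P_C(P_Cx+t(x-P_Cx))=P_Cx$ for all $x\in E$ and $t\ge0$. For $0<\lambda<1$, a mapping $T:C\to E$ is a *λ-strict pseudo-contraction* if $A=I-T$ satisfies
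$$\langle Ax-Ay,J(x-y)\rangle\ge\lambda\|Ax-Ay\|^2,\quad\forall x,y\in C.\tag{1.2}$$
We write $F(T)$ for the fixed point set of $T$.

In 2016, Wen, Peng and Hu [3] extended a Hilbert space algorithm of Yao, Liou and Marino [4]. They considered $\lambda_i$-strict pseudo-contractions $T_i:C\to C$ with $\lambda=\inf_i\lambda_i>0$ and $F=\bigcap_iF(T_i)\ne\emptyset$, and the iteration
$$x_1\in C,\qquad x_{n+1}=P_C\Big((1-k-\alpha_n)x_n+k\sum_{i=1}^\infty\eta_i^nT_ix_n\Big),\quad n\ge1.\tag{1.3}$$
Here $0<k<2\lambda/C_2$, $\alpha_n\in(0,1)$, $\eta_i^n>0$ and $\sum_i\eta_i^n=1$. Their main result [3, Theorem 3.3] gives strong convergence to a point $x^*\in F$ when $J$ is weakly sequentially continuous, $P_C$ is sunny and nonexpansive, and

(A1) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$;

(A2) $\sum_n\sum_i|\eta_i^{n+1}-\eta_i^n|<\infty$, and $\lim_n\eta_i^n>0$ for each $i$.

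The point constructed there satisfies $\|x^*-p\|^2\le\langle p,J(p-x^*)\rangle$ for $p\in F$, that is,
$$\langle x^*,J(x^*-p)\rangle\le0,\quad\forall p\in F.\tag{1.4}$$

One clause of that theorem needs correction. It calls $x^*$ the minimum-norm point of $F$, but the deduction of this from (1.4), at the end of the proof of [3, Theorem 3.1], treats $J$ as linear. The clause is true in Hilbert spaces and false in general (Example 3.4). We therefore prove convergence to the same point $x^*$, identified by (1.4).

The proof in [3] first establishes the convergence of an implicit net. It then proves that $x_{n+1}-x_n\to0$ and compares the sequence with the net. For related Halpern-type schemes, bounded variation and weak continuity are known to be unnecessary. See Saejung [5], Song and Wang [6] for one strict pseudo-contraction, and Aoyama and Toyoda [7] for strongly nonexpansive sequences. The proofs in [6, 7] still obtain the limit from the implicit net, through Reich's theorem [8] or an extension of it. They also require a comparison lemma and a case analysis based on Maingé's lemma [9].

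In this paper we avoid the net altogether. We iterate one inequality and then minimize the upper limit of the resulting weighted mean square distances to the iterates. Perturbing a minimizer $q$ in the direction $T_iq-q$ shows that $q$ is fixed by $T_i$. Perturbing it toward the origin shows that $x_n\to q$.

The ingredients have a history. Asymptotic centers go back to Edelstein [10]. Minimizing an asymptotic distance and moving the minimizer toward the anchor is the method used for the implicit net by Reich [8], by Takahashi and Ueda [11] with Banach limits, and by Morales [12] with upper limits; see the account in [13]. Our weights are those in the usual proof of the recursion lemma in [14]. What we have not found in earlier work is the use of these weights to apply the minimization directly to the explicit sequence.

## 2 Preliminaries

Two elementary facts will be used. The first is the standard consequence of the weak compactness of bounded closed convex sets in a reflexive space.

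**Lemma 2.1** (See [15, Corollary 3.23]) *A continuous convex function $R$ on a reflexive Banach space attains its minimum if $R(y)\to\infty$ as $\|y\|\to\infty$.*

Let $\{\alpha_n\}\subset(0,1)$ satisfy $\sum_n\alpha_n=\infty$. For a real sequence $\{a_j\}$, put
$$\pi_n=\prod_{l=1}^n(1-\alpha_l),\qquad M_n(a_j)=\sum_{j=1}^n\Big(\alpha_j\prod_{l=j+1}^n(1-\alpha_l)\Big)a_j .$$
Inside $M_n$, the summation index is always $j$.

**Lemma 2.2** *The weights of $M_n$ are positive, their sum is $1-\pi_n$, and $\pi_n\to0$. Moreover:*

(i) *if $a_j\to a$, then $M_n(a_j)\to a$;*

(ii) *if $s_{n+1}\le(1-\alpha_n)s_n-\alpha_na_n$ for all $n$, then $s_{n+1}+M_n(a_j)\le\pi_ns_1$ for all $n$.*

*Proof* With $M_0=0$, we have $M_n(a_j)=(1-\alpha_n)M_{n-1}(a_j)+\alpha_na_n$. Induction gives the sum of the weights and (ii). Also $\pi_n\le\exp(-\sum_{l\le n}\alpha_l)\to0$. Thus the total weight tends to $1$, while the weight $\alpha_j\pi_n/\pi_j$ of each fixed index $j$ tends to $0$. This gives (i). □

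## 3 Main result

Conditions (A1) and (A2) imply conditions (B1) and (B2) below, so the following theorem applies in every situation covered by [3, Theorem 3.3].

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real 2-uniformly smooth Banach space $E$, and let $P_C$ be a nonexpansive retraction of $E$ onto $C$. Let $T_i:C\to E$, $i\ge1$, be $\lambda_i$-strict pseudo-contractions with $\lambda=\inf_i\lambda_i>0$ and $F=\bigcap_iF(T_i)\ne\emptyset$. Let $k\in(0,2\lambda/C_2)$, $\alpha_n\in(0,1)$, $\eta_i^n>0$ and $\sum_i\eta_i^n=1$ for every $n$. Assume that*

(B1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(B2) *$\alpha_n/\eta_i^n\to0$ as $n\to\infty$, for each $i$.*

*Then the sequence (1.3) converges strongly to the unique point $x^*\in F$ satisfying (1.4).*

*Proof* First, we derive the basic inequality. Put $A_i=I-T_i$ and fix $p\in F$. By (1.2),
$$\lambda\|A_ix\|^2\le\langle A_ix,J(x-p)\rangle,\quad\forall x\in C.\tag{3.1}$$
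In particular $\|A_ix\|\le\|x-p\|/\lambda$. Hence the series in (1.3) converges absolutely, as do
$$v_n=\sum_i\eta_i^nA_ix_n,\qquad r_n=\sum_i\eta_i^n\|A_ix_n\|^2 .$$
The iteration reads $x_{n+1}=P_C(x_n-\alpha_nx_n-kv_n)$. We have $\|v_n\|^2\le r_n$ by convexity, and $\langle v_n,J(x_n-p)\rangle\ge\lambda r_n$ by (3.1).

Choose $\varepsilon>0$ so that $c=2k\lambda-(1+\varepsilon)C_2k^2>0$, and let $K=(1+1/\varepsilon)C_2$. Since $P_C$ is nonexpansive and fixes $p$, (1.1) gives
$$\begin{aligned}
\|x_{n+1}-p\|^2&\le\|x_n-p\|^2-2\alpha_n\langle x_n,J(x_n-p)\rangle-2k\lambda r_n+C_2\big(\alpha_n\|x_n\|+k\sqrt{r_n}\big)^2\\
&\le\|x_n-p\|^2-2\alpha_n\langle x_n,J(x_n-p)\rangle+K\alpha_n^2\|x_n\|^2-cr_n\\
&=(1-\alpha_n)\|x_n-p\|^2-\alpha_n\big(g_n(p)-K\alpha_n\|x_n\|^2+cr_n/\alpha_n\big),
\end{aligned}\tag{3.2}$$
where
$$g_n(p)=\|x_n-p\|^2+2\langle p,J(x_n-p)\rangle .$$
By Lemma 2.2(ii),
$$\|x_{n+1}-p\|^2+M_n\big(g_j(p)-K\alpha_j\|x_j\|^2\big)+cM_n(r_j/\alpha_j)\le\pi_n\|x_1-p\|^2.\tag{3.3}$$

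The middle term on the left is bounded below. Indeed, $K\alpha_j\le\frac14$ for all but finitely many $j$, and for these $j$, with $s=\|x_j-p\|$,
$$g_j(p)-K\alpha_j\|x_j\|^2\ge s^2-2\|p\|s-\tfrac12(s^2+\|p\|^2)\ge-\tfrac52\|p\|^2 .$$
Therefore (3.3) shows that both $\{x_n\}$ and $\{M_n(r_j/\alpha_j)\}$ are bounded. The first bound gives $\alpha_j\|x_j\|^2\to0$, so (3.3) and Lemma 2.2(i) yield
$$\limsup_{n\to\infty}\big[\|x_{n+1}-p\|^2+M_n(g_j(p))\big]\le0,\quad\forall p\in F.\tag{3.4}$$
Since $\eta_i^j\|A_ix_j\|^2\le r_j$, the second bound, the Cauchy–Schwarz inequality and (B2) yield
$$\big(M_n(\|A_ix_j\|)\big)^2\le M_n(r_j/\alpha_j)\,M_n(\alpha_j/\eta_i^j)\to0,\quad\forall i\ge1.\tag{3.5}$$

Next, we locate the limit. Define
$$R(y)=\limsup_{n\to\infty}M_n(\|x_j-y\|^2),\quad y\in E.$$
This function is convex. As $\{x_j\}$ is bounded and the total weight tends to $1$, it is Lipschitz on bounded sets and tends to infinity with $\|y\|$. By Lemma 2.1 it has a minimizer $q$ over $E$. Since all $x_j$ lie in $C$, we have $R(P_Cq)\le R(q)$, so we may take $q\in C$. For every $v\in E$, (1.1) gives
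$$R(q)\le R(q-v)\le\limsup_{n\to\infty}M_n\big(\|x_j-q\|^2+2\langle v,J(x_j-q)\rangle\big)+C_2\|v\|^2.\tag{3.6}$$

To see that $q\in F$, fix $i$ and put $L=\sup_j\|x_j-q\|+2\lambda\|A_iq\|$. By (1.2),
$$\begin{aligned}
\langle A_iq,J(x_j-q)\rangle&\le\langle A_ix_j,J(x_j-q)\rangle-\lambda\|A_ix_j-A_iq\|^2\\
&\le L\|A_ix_j\|-\lambda\|A_iq\|^2 .
\end{aligned}$$
Taking $v=kA_iq$ in (3.6) and using (3.5), we obtain
$$R(q)\le R(q)-k(2\lambda-C_2k)\|A_iq\|^2 .$$
Thus $A_iq=0$ for every $i$, and $q\in F$.

Now take $v=tq$ in (3.6), with $0<t<1$. The expression inside $M_n$ equals $(1-t)\|x_j-q\|^2+tg_j(q)$. Hence (3.4), with $p=q$, gives
$$R(q)\le(1-t)R(q)+C_2t^2\|q\|^2 .$$
So $R(q)\le C_2t\|q\|^2$, and letting $t\to0$ gives $R(q)=0$. By the Cauchy–Schwarz inequality,
$$|M_n(g_j(q))|\le M_n(\|x_j-q\|^2)+2\|q\|\big(M_n(\|x_j-q\|^2)\big)^{1/2}\to0 .$$
It now follows from (3.4) that $x_n\to q$.

Finally, let $p\in F$. By the continuity of $J$ and Lemma 2.2(i), the left side of (3.4) equals
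$$2\|q-p\|^2+2\langle p,J(q-p)\rangle=2\langle q,J(q-p)\rangle .$$
Thus $q$ satisfies (1.4). If $q'\in F$ also does, then adding $\langle q,J(q-q')\rangle\le0$ and $\langle q',J(q'-q)\rangle\le0$ gives $\|q-q'\|^2\le0$. □

The implicit net of [3, Theorem 3.1] played no part above, but its convergence follows from the same argument.

**Corollary 3.2** *Let $E$, $C$ and $P_C$ be as in Theorem 3.1. Let $T:C\to E$ be a λ-strict pseudo-contraction with $F=F(T)\ne\emptyset$, and let $0<k<2\lambda/C_2$. For $0<t\le1-C_2k/(2\lambda)$ there is a unique $z_t\in C$ with*
$$z_t=P_C((1-k-t)z_t+kTz_t).$$
*As $t\to0$, $z_t$ converges strongly to the unique point of $F$ satisfying (1.4).*

*Proof* Let $A=I-T$. As in [3], (1.1) and (1.2) give
$$\|(1-t)(x-y)-k(Ax-Ay)\|^2\le(1-t)^2\|x-y\|^2-k\big(2\lambda(1-t)-C_2k\big)\|Ax-Ay\|^2,$$
so the contraction principle provides a unique $z_t$.

Take any sequence $\alpha_n\to0$ of admissible values of $t$, and put $x_n=z_{\alpha_n}$, $T_i=T$ and $\eta_i^n=2^{-i}$. Then (3.2) holds with $x_n$ in place of $x_{n+1}$. Rearranging and dividing by $\alpha_n$ gives (3.3) with the same replacement, with $\pi_n=0$ and $M_n(a_j)=a_n$. From (3.3) onward, the only properties of $M_n$ used are that it preserves limits and has nonnegative weights of sum at most one. Hence $z_{\alpha_n}$ converges to the unique solution of (1.4) in $F$. □

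**Corollary 3.3** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. Suppose that $T_i:C\to H$ have a common fixed point and that, for some $\kappa\in[0,1)$,*
$$\|T_ix-T_iy\|^2\le\|x-y\|^2+\kappa\|(I-T_i)x-(I-T_i)y\|^2,\quad\forall x,y\in C,\ i\ge1.$$
*Let $0<k<1-\kappa$, and let $\alpha_n$ and $\eta_i^n$ be as in Theorem 3.1. Then the sequence (1.3) converges strongly to the common fixed point of minimum norm.*

*Proof* Here $J=I$ and $C_2=1$. Expanding the square shows that (1.2) holds with $\lambda=(1-\kappa)/2$, so Theorem 3.1 applies. By (1.4), $\|x^*\|^2+\|p-x^*\|^2\le\|p\|^2$ for every common fixed point $p$. □

The minimum-norm conclusion does not extend to Banach spaces, even under all the hypotheses of [3, Theorem 3.3].

**Example 3.4** Let $E=C=\mathbb R^2$ with the norm $\|(a,b)\|=(a^4+b^4)^{1/4}$, and let $P_C=I$. This space is 2-uniformly smooth, and $J(a,b)=(a^3,b^3)/\|(a,b)\|^2$ away from the origin. The mapping $J$ is weakly sequentially continuous because the dimension is finite. Put
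$$f(a,b)=a+2b,\qquad e=(1,8),\qquad Tx=x-(f(x)-17)e .$$
If $z=x-y=(a,b)\ne0$, then $(I-T)x-(I-T)y=f(z)e$. We have $a^2-2ab+4b^2\ge\frac12(a^2+4b^2)\ge\frac12\|z\|^2$ and $\|e\|^2=\sqrt{4097}<65$. Therefore
$$\langle f(z)e,J(z)\rangle=\frac{(a+2b)(a^3+8b^3)}{\|z\|^2}=f(z)^2\,\frac{a^2-2ab+4b^2}{\|z\|^2}\ge\frac1{130}\|f(z)e\|^2 .$$
So $T$ is a $\frac1{130}$-strict pseudo-contraction, and $F(T)$ is the line $f=17$.

Take $T_i=T$, $\eta_i^n=2^{-i}$, $\alpha_n=1/(n+1)$, any admissible $k$, and $x_1=0$. Conditions (A1) and (A2) hold. All iterates lie on the line $\mathbb Re$, which meets $F(T)$ only at $e$, so their limit is $e$. However, $(5,6)\in F(T)$ and
$$\|(5,6)\|^4=1921<4097=\|e\|^4 .$$

**Remark 3.5** Theorem 3.1 compares with [3, Theorem 3.3] as follows.

(i) The proof uses neither the implicit net nor the lemmas on demiclosedness and on convex combinations of strict pseudo-contractions. Its only existence principle is Lemma 2.1.

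(ii) The mapping $J$ need not be weakly sequentially continuous, $P_C$ need not be sunny, and the $T_i$ need not map $C$ into itself. In particular, $E$ may be any $L^p$ space with $2\le p<\infty$.

(iii) Both bounded variation conditions are removed. The weights $\eta_i^n$ need not converge, and they may tend to zero as long as (B2) holds.

(iv) The limit is the same point as in [3]. It is described by (1.4), since Example 3.4 rules out the minimum-norm description in general.

## References

1. Cioranescu, I.: Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems. Kluwer, Dordrecht (1990)
2. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
3. Wen, M., Peng, J., Hu, C.: Strong convergence of some algorithms for λ-strict pseudo-contractions in Banach spaces. Afr. Mat. **27**, 491–500 (2016)
4. Yao, Y.H., Liou, Y.C., Marino, G.: Strong convergence of some algorithms for λ-strict pseudo-contractions in Hilbert space. Bull. Aust. Math. Soc. **85**, 232–240 (2012)
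5. Saejung, S.: Halpern's iteration in Banach spaces. Nonlinear Anal. **73**, 3431–3439 (2010)
6. Song, Y., Wang, H.: Strong convergence for the modified Mann's iteration of λ-strict pseudocontraction. arXiv:1301.2469 (2013)
7. Aoyama, K., Toyoda, M.: Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757 (2018)
8. Reich, S.: Strong convergence theorems for resolvents of accretive operators in Banach spaces. J. Math. Anal. Appl. **75**, 287–292 (1980)
9. Maingé, P.-E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
10. Edelstein, M.: The construction of an asymptotic center with a fixed-point property. Bull. Am. Math. Soc. **78**, 206–208 (1972)
11. Takahashi, W., Ueda, Y.: On Reich's strong convergence theorems for resolvents of accretive operators. J. Math. Anal. Appl. **104**, 546–553 (1984)
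12. Morales, C.H.: Strong convergence theorems for pseudo-contractive mappings in Banach space. Houston J. Math. **16**, 549–557 (1990)
13. Kohlenbach, U., Sipoş, A.: The finitary content of sunny nonexpansive retractions. arXiv:1812.04940 (2018)
14. Xu, H.K.: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240–256 (2002)
15. Brezis, H.: Functional Analysis, Sobolev Spaces and Partial Differential Equations. Springer, New York (2011)
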